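\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\rr}{\mathbb R}
\newcommand{\R}{\mathcal R}
\newcommand{\ex}{\mathbf E}

\title{On Optimal Harvesting in a Relaxed Model:\\ A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population follows a one-dimensional diffusion and is harvested at a unit
price that falls as the population grows. \citet{SZ} found the value of this
problem and an optimal policy in a relaxed formulation, using a linear program
for small initial populations and a second argument for large ones. We give a
short proof of their theorem. Its hypotheses say that the slope of the claimed
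value is the slope of the increasing fundamental solution times a nonincreasing
factor. Smoothing and truncating this factor gives supersolutions that are test
functions for the martingale problem. Fatou's lemma then yields the sharp upper
bound for all initial populations at once. The proof uses no linear program,
Markov property or smooth fit, and it shows that the price need not be
differentiable.

\medskip
\noindent{\bf Key Words.} Singular stochastic control, relaxed control,
martingale problem.

\medskip
\noindent{\bf AMS subject classification.} 93E20, 60J60.
\end{abstract}

\section{Introduction}

Consider a single species whose size $X$ takes values in $\rr_+=[0,\infty)$ and
obeys
\begin{equation}\label{sde}
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)-dZ(t),\qquad X(0-)=x_0>0,
\end{equation}
where $W$ is a Brownian motion and $Z(t)$ is the total harvest up to time $t$.
The coefficients are Borel and locally bounded. Extinction is permanent, so we
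set $b(0)=\sigma(0)=0$. A unit harvested from a population of size $x$ earns
$f(x)$, where $f:\rr_+\to\rr_+$ is continuous and nonincreasing with $f(0)>0$.
Revenue is discounted at rate $r>0$, and one wishes to maximize its expected
total up to the extinction time $\tau=\inf\{t\ge0:X(t)=0\}$.

For a constant price, reflection at a threshold is optimal under suitable
conditions; see \citet{SLG} and \citet{AS}, and \citet{Saa} for necessary and
sufficient conditions. For a decreasing price, \citet{Alv} obtained the value
by dynamic programming. In that case many small harvests in quick succession
earn more than one large harvest, and an optimal $Z$ need not exist.
\citet{SSZ} and \citet{ALO} carry this analysis to regime switching and to
several species. \citet{SZ} admitted measure-valued policies and proved that
the value is then attained. They bound the value below the threshold by a
linear program over occupation measures. Above the threshold they split the
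revenue at the first passage time, apply the strong Markov property to the
later part, and estimate the earlier part with a second test function.

Our aim is a simpler proof of the theorem of Stockbridge and Zhu. Like a
verification proof, it bounds the revenue by a supersolution. The usual
verification lemmas, such as \citet[Corollary~2.2]{ALO} or
\citet[Lemma~3.2]{Saa}, are applied to the candidate value itself. One must
then check its second-order regularity, verify a variational inequality on each
side of the threshold, and apply It\^o's formula with jumps to \eqref{sde}, an
equation that is not part of the relaxed model. We instead write the candidate
as $\int_0^x h\psi'$, with $\psi$ the increasing fundamental solution, and
approximate the factor $h$. Every smooth nonincreasing $h\ge 0$ for which the
integral converges gives a supersolution. So $h$ can be smoothed and cut off
with no error term to estimate, and the threshold plays no further part.

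The ingredients have precedents. The formula $h\psi'$ for the marginal value
appears in \citet[Lemma~4.1]{AM}; their Theorem~3.3 derives excessivity of the
candidate from a representation as an expected supremum. Our inequality
\eqref{key} is the classical fact that a nonnegative, nondecreasing, concave
function of $\psi$ is $r$-excessive (compare \citealp{DK}), and
\citet[Lemma~3.3]{SZ} make the corresponding calculation for $h=f/\psi'$ above
the threshold. The evaluation of the optimal policy in
Section~\ref{sect-policy} is the standard one. The contribution here is the
approximation through $h$, which reduces the whole upper bound to one passage
to the limit.

\subsection{Formulation of the Relaxed Model}

We use the model of \citet{SZ}, which is based on \citet{KS}. Let
$\R=\{(x,z):0\le z\le x\}$, where $x$ is the population size and $z$ the size
of a jump. Define
\begin{equation}\label{AB}
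Ag(x)=\tfrac12\sigma^2(x)g''(x)+b(x)g'(x),\qquad
Bg(x,z)=-\int_0^1 g'(x-\theta z)\,d\theta .
\end{equation}
Thus $Bg(x,z)=(g(x-z)-g(x))/z$ for $z>0$, and $Bg(x,0)=-g'(x)$.

A {\em relaxed solution} is an adapted pair $(X,\Gamma)$, in which $X$ is an
$\rr_+$-valued process and $\Gamma$ is a random measure on
$\R\times[0,\infty)$, finite on each $\R\times[0,t]$, such that for every
$g\in C_c^2(\rr_+)$
\begin{equation}\label{mg}
M^g(t)=g(X(t))-\int_0^tAg(X(s))\,ds
-\int_{\R\times[0,t]}Bg(x,z)\,\Gamma(dx\times dz\times ds)
\end{equation}
is a martingale with mean $g(x_0)$. The prescribed mean expresses the initial
condition $X(0-)=x_0$. As usual, $X$ is taken right-continuous and the
filtration complete and right-continuous. The revenue and the value are
\[
J(x_0,\Gamma)=\ex\int_{\R\times[0,\tau]}e^{-rs}f(x)\,
\Gamma(dx\times dz\times ds),\qquad V(x_0)=\sup J(x_0,\Gamma),
\]
the supremum being over all relaxed solutions.

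Since $A$ and $B$ annihilate constants, the martingale property holds for every
$g\in C^2(\rr_+)$ that is constant for large $x$. We call these {\em test
functions}. For a test function $g$, the process
$e^{-rt}M^g(t)+r\int_0^te^{-rs}M^g(s)\,ds$ is again a martingale with mean
$g(x_0)$. Integration by parts and optional stopping therefore give, for every
bounded stopping time $\rho$,
\begin{equation}\label{dynkin}
g(x_0)=\ex\bigg[e^{-r\rho}g(X(\rho))+\int_0^\rho e^{-rs}(r-A)g(X(s))\,ds
+\int_{\R\times[0,\rho]}e^{-rs}(-Bg)\,d\Gamma\bigg].
\end{equation}

\section{Monotone Reformulation and Main Result}

As in \citet{SZ}, assume that $(A-r)\psi=0$ on $(0,\infty)$ has a strictly
increasing solution $\psi\in C(\rr_+)\cap C^2(0,\infty)$ with $\psi(0)=0$. This
covers a natural, exit or regular killing boundary at $0$, where no smoothness
of $\psi$ is required. We have $\psi'>0$ on $(0,\infty)$, because a zero of
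$\psi'$ would be a minimum of $\psi'$ and would force $r\psi=A\psi=0$ there.

The optimal policy is described by the diffusion reflected downward at a level
$b^*\ge0$ and started at $y=x_0\wedge b^*$. This is a continuous pair
$(X^*,L)$, stopped at extinction, such that $0\le X^*\le b^*$ and
\begin{equation}\label{refl}
X^*(t)=y+\int_0^tb(X^*(s))\,ds+\int_0^t\sigma(X^*(s))\,dW(s)-L(t),
\end{equation}
where $L$ is nondecreasing, $L(0)=0$, and $L$ grows only when $X^*=b^*$. If
$b^*=0$, then $X^*=L=0$. The statement of the theorem presupposes this
classical process, here as in \citet{SZ}, who refer to \citet{LS}. A weak
solution is enough.\footnote{One exists whenever $\sigma^2>0$ and
$(1+|b|)/\sigma^2$ is locally integrable on $(0,\infty)$. Under these
conditions $dY=-\operatorname{sgn}(Y)\,b(b^*-|Y|)\,dt+\sigma(b^*-|Y|)\,d\tilde
W$, $Y(0)=b^*-y$, has a weak solution up to its exit from $(-b^*,b^*)$
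\citep[Section~5.5]{KaSh}. By Tanaka's formula, $X^*=b^*-|Y|$ and the local
time of $Y$ at $0$ solve \eqref{refl}.}

\begin{thm}\label{thm-main}
Suppose that $b^*\ge0$ satisfies
\begin{enumerate}
\item[{\em (i)}] $f(x)/\psi'(x)\le f(b^*)/\psi'(b^*)$ whenever $0<x\le b^*$, and
\item[{\em (ii)}] $f/\psi'$ is nonincreasing on $(b^*,\infty)$.
\end{enumerate}
Then
\begin{equation}\label{value}
V(x_0)=\begin{cases}
\dfrac{f(b^*)\psi(x_0)}{\psi'(b^*)}, & 0<x_0\le b^*,\\[2.5ex]
\displaystyle\int_{b^*}^{x_0}f(v)\,dv+\frac{f(b^*)\psi(b^*)}{\psi'(b^*)},
& x_0>b^*,
\end{cases}
\end{equation}
where the last fraction is $0$ if $b^*=0$. The value is attained by
\begin{equation}\label{policy}
\Gamma^*(dx\times dz\times dt)
=I_{\{b^*<x\le x_0\}}\,dx\,\delta_0(dz)\,\delta_0(dt)
+\delta_{b^*}(dx)\,\delta_0(dz)\,dL(t).
\end{equation}
\end{thm}

This contains Theorem~2.1 of \citet{SZ}. There $b^*$ is the infimum of the
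levels $\tilde b$ at which $f/\psi'$ has a global maximum, beyond which
$f/\psi'$ is nonincreasing, and beyond which $f$ is $C^1$. That infimum clearly
satisfies (ii). It satisfies (i) by continuity of $f/\psi'$ if it is positive,
and vacuously otherwise. The second term of \eqref{policy} is their
$\Gamma_{b^*}$.

To restate the hypotheses, put
\[
h(x)=\frac{f(x\vee b^*)}{\psi'(x\vee b^*)},\qquad
U(x)=\int_0^xh(v)\psi'(v)\,dv,\qquad x>0 .
\]
Then $U(x_0)$ is the right-hand side of \eqref{value}, and (i) and (ii) say
that
\begin{equation}\label{h}
h \text{ is continuous and nonincreasing, and } h\psi'\ge f \text{ on }
(0,\infty).
\end{equation}

\section{The Proof of Theorem~\ref{thm-main}}

We first deduce from \eqref{h} that no relaxed policy earns more than $U(x_0)$,
and then check that $\Gamma^*$ earns this amount. Both parts use the stopping
times
\[
\tau_n=n\wedge\inf\{t\ge0:X(t)\le1/n\},\qquad n\ge1 .
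\]

\subsection{The Upper Bound}

The main step is the choice of test functions.

\begin{lem}\label{lem-test}
There are nonnegative, nondecreasing test functions $g_n$ such that
\[
g_n\le U \ \text{ and }\ (A-r)g_n\le0\ \text{ on }[1/n,\infty),\qquad
\lim_{n\to\infty}g_n'\ge f\ \text{ on }\rr_+ .
\]
\end{lem}

\begin{proof}
For $x>0$ let
\[
h_n(x)=n\int_x^{x+1/n}h(v)\,(1-v/n)^+\,dv,\qquad
u_n(x)=\int_0^xh_n(v)\psi'(v)\,dv .
\]
By \eqref{h}, $h_n$ is $C^1$ and nonincreasing, vanishes on $[n,\infty)$, and
satisfies $0\le h_n\le h$ and $h_n\to h$ pointwise. Hence
$h_n\psi\le u_n\le U$. Since $A\psi=r\psi$,
\begin{equation}\label{key}
(A-r)u_n=\tfrac12\sigma^2h_n'\psi'+r\,(h_n\psi-u_n)\le0 .
\end{equation}
Set $g_n=u_n$ on $[1/n,\infty)$. Since $f(0)>0$, we have $u_n(1/n)>0$, so $g_n$
extends to a nonnegative, nondecreasing $C^2$ function on $\rr_+$ with
$g_n'(0)=f(0)$. (On $[0,1/n]$ use the slope $f(0)$ near $0$ and $u_n'$ near
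$1/n$, and cut both off smoothly so that their total integral is below
$u_n(1/n)$.) Then $g_n$ is constant on $[n,\infty)$, and
$g_n'(x)\to h(x)\psi'(x)\ge f(x)$ for each $x>0$.
\end{proof}

Next we check that stopping at the times $\tau_n$ misses no harvest. For
solutions of \eqref{sde} this is evident. In the relaxed model it follows from
optional stopping.

\begin{lem}\label{lem-ext}
Let $(X,\Gamma)$ be a relaxed solution and $H=\bigcup_n[0,\tau_n]$. Almost
surely, $\tau_n\uparrow\tau$ and $\Gamma(\R\times([0,\tau]\setminus H))=0$.
\end{lem}

\begin{proof}
Let $T=\lim_n\tau_n\le\tau$. If $T=\infty$, there is nothing to prove. If
$T<\infty$, right-continuity gives $X(\tau_n)\le1/n$ for $n>T$. Fix an integer
$k\ge1$ and a nondecreasing test function $g$ with $g(x)=x$ on $[0,k]$. By
optional stopping, the variables $M^g(T\wedge k)-M^g(\tau_n\wedge k)$ are
uniformly integrable with mean zero. By \eqref{mg}, they converge to
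\[
I_{\{T\le k\}}\bigg(g(X(T))+\int_{\R\times([0,T]\setminus H)}(-Bg)\,d\Gamma\bigg).
\]
Both summands are nonnegative, so both vanish almost surely on $\{T\le k\}$.
There the first gives $X(T)=0$, and hence $T=\tau$. Since $-Bg(x,z)=1$ for
$x\le k$, the second gives the claim about $\Gamma$ as $k\to\infty$.
\end{proof}

\begin{prop}\label{prop-upper}
Every relaxed solution satisfies $J(x_0,\Gamma)\le U(x_0)$.
\end{prop}

\begin{proof}
For $n\ge1/x_0$, take $g=g_n$ and $\rho=\tau_n$ in \eqref{dynkin}. Since
$X(s)>1/n$ for $s<\tau_n$, the first two terms on the right are nonnegative.
Thus, by \eqref{AB},
\[
\ex\int_{\R\times[0,\tau_n]}e^{-rs}\int_0^1g_n'(x-\theta z)\,d\theta\;
\Gamma(dx\times dz\times ds)\le g_n(x_0)\le U(x_0).
\]
Here $g_n'\ge0$ and $\lim_ng_n'(x-\theta z)\ge f(x-\theta z)\ge f(x)$. Fatou's
lemma gives
\[
\ex\int_{\R\times H}e^{-rs}f(x)\,\Gamma(dx\times dz\times ds)\le U(x_0),
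\]
and the left-hand side is $J(x_0,\Gamma)$ by Lemma~\ref{lem-ext}.
\end{proof}

\subsection{A Policy Attaining the Bound}\label{sect-policy}

\begin{prop}\label{prop-policy}
The pair $(X^*,\Gamma^*)$ is a relaxed solution, and
$J(x_0,\Gamma^*)=U(x_0)$.
\end{prop}

\begin{proof}
Recall that $y=x_0\wedge b^*$. For a test function $g$, the integral of $-Bg$
against the first term of \eqref{policy} is $\int_y^{x_0}g'=g(x_0)-g(y)$. So
It\^o's formula for the continuous process \eqref{refl} gives
\[
M^g(t)=g(x_0)+\int_0^t(\sigma g')(X^*(s))\,dW(s),
\]
which is a martingale with mean $g(x_0)$.

The first term of \eqref{policy} earns $\int_y^{x_0}f$, and this settles the
case $b^*=0$. If $b^*>0$ and $n>1/y$, then $X^*$ stays in $[1/n,b^*]$ up to
time $\tau_n$, and It\^o's formula gives
\[
\psi(y)=\ex\big[e^{-r\tau_n}\psi(X^*(\tau_n))\big]
+\psi'(b^*)\,\ex\int_0^{\tau_n}e^{-rs}\,dL(s).
\]
The first expectation lies between $0$ and $\psi(1/n)+e^{-rn}\psi(b^*)$, which
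tends to $0$. Hence $\ex\int_0^\tau e^{-rs}\,dL(s)=\psi(y)/\psi'(b^*)$, and
\[
J(x_0,\Gamma^*)=\int_y^{x_0}f(v)\,dv+\frac{f(b^*)\psi(y)}{\psi'(b^*)}=U(x_0).
\qedhere
\]
\end{proof}

Propositions~\ref{prop-upper} and~\ref{prop-policy} give
$V(x_0)=U(x_0)=J(x_0,\Gamma^*)$, which is Theorem~\ref{thm-main}. Two
assumptions of \citet{SZ} were not needed: the differentiability of $f$ above
the threshold, and the uniqueness in law of $X$ given $\Gamma$, from which they
obtain the strong Markov property.

\end{document}
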